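\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{\bar{\boldsymbol\rho}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}

\begin{document}
\title{Feedback stabilization of GHZ states with corrupted detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
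We study an $n$-qubit system monitored through several non-demolition channels which together distinguish the Greenberger-Horne-Zeilinger (GHZ) states. A fixed but unknown set of detectors sends falsified records to the controller. The adversary knows the feedback law and sees all the true outputs, but has no direct access to the input or to the controller's coin flips. For efficiencies in $(0,1)$, bounded inputs, and any control Hamiltonians connecting the GHZ states, we determine exactly which patterns of corruption are compatible with almost sure convergence to a chosen GHZ state. There is one criterion for deterministic controllers and another for randomized ones. When the criterion holds, the convergence can be made exponential, uniformly over the attacks. As an application, take $n\geq3$, with $n-1$ nearest-neighbor $z$-type parity measurements and one $x$-type measurement. A single control Hamiltonian cannot guarantee convergence against even one corrupted detector. With a suitable pair of control Hamiltonians, the exact tolerance is $\lfloor (n-1)/2\rfloor$ for deterministic controllers and $n-1$ for randomized ones.
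\end{abstract}

\section{Introduction}
A GHZ state is singled out by a collection of parities, none of which identifies it alone. Its preparation by continuous parity measurements and feedback therefore relies on several detectors at once.

Feedback stabilization of stochastic master equations has been developed in, e.g., \cite{MvH07,TNA13,CSR20}. For GHZ states, Liang, Amini and Mason~\cite{LAM20} proved exponential stabilization with $z$-type and $x$-type channels and one control Hamiltonian. When discussing $z$-type channels alone, they also used two control Hamiltonians whose sum commutes with the target. Later results allow wrongly initialized filters, uncertain parameters and reduced filters; see the review~\cite{LZGD26}. In these results the controller receives the true measurement records. Faults have been considered in quantum filtering, as a random process of known law~\cite{GDP16}, and in discrete syndrome extraction~\cite{ALB20}.

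In this paper we ask how many of the detectors may lie. The answer involves the inputs which leave the target at rest. These inputs mix the other GHZ states within certain \emph{classes}. For a class $C$, let $D(C)$ be the set of channels which distinguish some state of $C$ from the target, and $R(C)$ the set of channels which distinguish two states of $C$. Suppose that the channels jointly distinguish the GHZ states, that the control Hamiltonians connect these states, that the efficiencies lie in $(0,1)$, and that inputs are bounded. We show that almost sure convergence can be guaranteed against any $f$ corrupted detectors if and only if every class satisfies
\begin{align*}
&|D(C)|\geq 2f+1 &&\text{(deterministic controllers)},\\
&|D(C)|\geq 2f+1\quad\text{or}\quad |R(C)|\geq f+1 &&\text{(privately randomized controllers)}.
\end{align*}
Exponential convergence is then possible as well. In particular, one honest detector can be enough, even though the controller does not know which one it is. We know of no earlier characterization of this kind for quantum feedback.

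The closest results concern classical linear plants. Fawzi, Tabuada and Diggavi~\cite{FTD14} showed that the state can be recovered despite $f$ attacked sensors exactly when every nonzero state is seen by more than $2f$ sensors. Testing sensors with a secret excitation is the watermarking idea of~\cite{MS09,SK17}. Our controller combines these two ideas with the use of a constant field to leave the wrong equilibria, as in~\cite{MvH07}. Most of the work lies in the converse, which has to cover every bounded causal controller. Such a controller might try to expose a liar, or to repair a wrong state, with fields so weak or so rapidly oscillating that they spare the target. We prove that imperfect detection rules this out. Convergence forces a certain filtered energy of the input to be finite, while leaving a class costs a fixed amount of the same energy.

Section~\ref{sec:model} describes the model and the attacks. Section~\ref{sec:pos} constructs the controllers, and Section~\ref{sec:neg} constructs the attacks. The two are combined in Section~\ref{sec:main} and applied to parity measurements in Section~\ref{sec:ex}. A contraction estimate is proved in the appendix.

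\textit{Notations:} We write $\id$ for the identity matrix, $X^*$ for the adjoint, $\|X\|$ for the operator norm, $\|X\|_{HS}$ for the Hilbert-Schmidt norm, and $[m]=\{1,\dots,m\}$. The Pauli matrices on qubit $j$ are $\sX_j,\sY_j,\sZ_j$. The letters $c,c'$ denote positive constants which may change from line to line. They and the constants in $O(\cdot)$ depend only on the model and on the bound $\bar u$ on the input.

\section{Multi-qubit systems with corrupted detectors}\label{sec:model}
Let $N=2^n$ and let $\mathcal S_N$ be the set of $N\times N$ density matrices. The GHZ vectors are $(|x\rangle\pm|\bar x\rangle)/\sqrt2$, where $x\in\{0,1\}^n$, $x_1=0$, and $\bar x$ is the complementary string. We number them $e_0,\dots,e_{N-1}$ so that the target is $\tg=e_0e_0^*$. The Bures distance to the target is given by $d_B(\rho,\tg)^2=2-2\sqrt{\Tr(\rho\tg)}$. The state and the true outputs obey
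\begin{equation}\label{SME}
d\rho_t=\mathcal L_{u_t}(\rho_t)dt+\sum_{k=1}^m\sqrt{\eta_k}\,G_k(\rho_t)dW_k,\qquad
dY_k=2\sqrt{\eta_k}\,\Tr(L_k\rho_t)dt+dW_k,
\end{equation}
where $W$ is a standard Wiener process, $u_t\in\R^p$ is the input, $\eta_k$ are the efficiencies, and
\begin{align*}
\mathcal L_u(\rho)&=-i[H_0+H(u),\rho]+\textstyle\sum_kF_k(\rho),& H(u)&=\textstyle\sum_{j=1}^pu_jH_j,\\
F_k(\rho)&=L_k\rho L_k-(L_k^2\rho+\rho L_k^2)/2,& G_k(\rho)&=L_k\rho+\rho L_k-2\Tr(L_k\rho)\rho.
\end{align*}
All the matrices $H_j$ and $L_k$ are Hermitian. For a subspace $\mathcal U\subseteq\R^p$, let $\Gamma(\mathcal U)$ be the graph on $\{0,\dots,N-1\}$ in which $a\ne b$ are adjacent if $e_a^*H(u)e_b\neq0$ for some $u\in\mathcal U$. The following assumptions are in force throughout.
\begin{enumerate}
\item[\textbf{(A0)}] The GHZ vectors are eigenvectors of $H_0$ and of each $L_k$. We write $L_ke_a=l_k(a)e_a$.
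\item[\textbf{(A1)}] The vectors $l(a)=(l_1(a),\dots,l_m(a))$ are pairwise distinct.
\item[\textbf{(A2)}] The graph $\Gamma(\R^p)$ is connected.
\end{enumerate}
The $z$-type and $x$-type channels of \cite[Section 3]{LAM20} satisfy the first two. The third is needed even with honest detectors, because the mean population of each connected component is conserved. Adding a multiple of $\id$ to $L_k$ only adds a known drift to $Y_k$, so we normalize $l(0)=0$.

\subsection{Controllers and attacks}
The controller receives \emph{reports} $Z=(Z_1,\dots,Z_m)$ in place of the outputs $Y$. We define the closed loop by a change of measure, which requires no regularity of the feedback law.

\begin{definition}
A \emph{controller} consists of a random key $\kappa$, with law $\mu$ on a standard Borel space, and a bounded Borel map $u_t=U(t,\kappa,Z)$ which depends only on the restriction of $Z$ to $[0,t]$. It is \emph{deterministic} if $U$ does not depend on $\kappa$.

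An \emph{attack on} $A\subseteq[m]$ is a law $\nu$ of a pair $(Y,Z)$ of continuous processes, such that $Y$ is a Wiener process in the filtration of $(Y,Z)$ and $Z_k=Y_k$ for $k\notin A$.
\end{definition}

The detectors outside $A$ are called \emph{honest}. Any rule that computes the reports in $A$ causally from all the outputs and from private randomness defines an attack. For example, the detectors in $A$ are \emph{stuck at} $a$ if $Z_k(t)=2\sqrt{\eta_k}\,l_k(a)t+W'_k(t)$ for $k\in A$, with $W'$ an independent Wiener process.

Let $\QQ=\mu\otimes\nu$, and let $\mathcal F_t$ be generated by $\kappa$ and by $(Y,Z)$ up to time $t$. Denote by $\Phi_{s,t}$ the flow of the linear equation
\begin{equation}\label{LIN}
d\sigma_t=\mathcal L_{u_t}(\sigma_t)dt+\sum_k\sqrt{\eta_k}\,(L_k\sigma_t+\sigma_tL_k)dY_k,\qquad\sigma_0=\rho_0.
\end{equation}
The physical law $\PP$ has density $\Tr(\sigma_t)$ with respect to $\QQ$ on $\mathcal F_t$. By Girsanov's theorem and It\^o's formula, $\rho_t=\sigma_t/\Tr(\sigma_t)$ solves \eqref{SME} under $\PP$; see \cite{BG09}. We work on canonical path spaces, so that such consistent densities define a law on the whole time axis. The symbol $\E$ refers to $\PP$. Note that under $\PP$ the outputs may carry information about the key, and the adversary is free to use it.

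We will need the usual Kraus representation of the flow. Let $\omega$ be a further independent $m$-dimensional Wiener process, which models the undetected part of the field. Set $\xi_k=\sqrt{\eta_k}\,Y_k+i\sqrt{1-\eta_k}\,\omega_k$ and
\begin{equation}\label{KR}
dM_{s,t}=\Big(-iH_0-iH(u_t)-\frac12\sum_kL_k^2\Big)M_{s,t}\,dt+\sum_kL_kM_{s,t}\,d\xi_k,\qquad M_{s,s}=\id.
\end{equation}
It\^o's formula gives $\Phi_{s,t}(\sigma)=\E_\omega(M_{s,t}\sigma M_{s,t}^*)$, where only $\omega$ is averaged. It also gives $M_{s,t}=\Lambda_{s,t}K_{s,t}$, where $K_{s,s}=\id$ and
\begin{equation}\label{PATH}
\Lambda_{s,t}=\exp\sum_k\big(L_k(\xi_k(t)-\xi_k(s))-\eta_kL_k^2(t-s)\big),\quad
\partial_tK_{s,t}=-i\Lambda_{s,t}^{-1}\big(H_0+H(u_t)\big)\Lambda_{s,t}K_{s,t}.
\end{equation}
Thus $\Phi_{s,t}$ is defined path by path, is a positive map, and preserves positive definiteness.

Let $\fA$ be a nonempty family of subsets of $[m]$, closed under taking subsets. Its members are the sets of detectors which may be corrupted. This way of describing an adversary comes from~\cite{HM00}.

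\begin{definition}
A controller is \emph{exponentially resilient to} $\fA$ if there are $c_1,c_2>0$ such that
\[
\E\Big(\sup_{s\ge t}d_B(\rho_s,\tg)^2\Big)\le c_1e^{-c_2t},\qquad t\ge0,
\]
for every $\rho_0\in\mathcal S_N$ and every attack on a member of $\fA$.
\end{definition}
By the Borel-Cantelli lemma, this implies $\limsup_{t\to\infty}t^{-1}\log d_B(\rho_t,\tg)\le-c_2/2$ almost surely.

\subsection{Classes of GHZ states}
Let $\mathcal U_0=\{u\in\R^p\,|\,[H(u),\tg]=0\}$. The singleton $\{0\}$ is a connected component of $\Gamma(\mathcal U_0)$. The other components are the \emph{classes}. For a component $C$ we put $P_C=\sum_{a\in C}e_ae_a^*$. This projector commutes with $H_0$, with the $L_k$, and with $H(u)$ for $u\in\mathcal U_0$. Define
\[
D(C)=\{k\,|\,l_k\text{ is not identically zero on }C\},\qquad R(C)=\{k\,|\,l_k\text{ is not constant on }C\}.
\]
Then $R(C)\subseteq D(C)$. For $k\notin R(C)$ we write $l_k(C)$ for the value of $l_k$ on $C$. Our two criteria are as follows.
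\begin{enumerate}
\item[\textbf{(Cd)}] $D(C)\setminus A\notin\fA$ for every class $C$ and every $A\in\fA$.
\item[\textbf{(Cr)}] $D(C)\setminus A\notin\fA$ for every class $C$ and every $A\in\fA$ containing $R(C)$.
\end{enumerate}

\section{Exponential stabilization under attack}\label{sec:pos}
In this section $\eta_k\in(0,1]$, and $\bar u>0$ is arbitrary.

\subsection{Preliminary results on open-loop experiments}
\begin{lemma}\label{lem:mix}
For a constant input $u$, $e^{t\mathcal L_u}(\rho)$ converges to $\sum_C\Tr(P_C\rho)P_C/|C|$, uniformly on $\mathcal S_N$. Here $C$ runs over the components of $\Gamma(\R u)$.
\end{lemma}
\begin{proof}
Along the flow, $\frac{d}{dt}\Tr(\rho^2)=-\sum_k\|[L_k,\rho]\|_{HS}^2$. By \textbf{(A1)} and LaSalle's principle, every limit point lies on a trajectory of diagonal matrices. On such a trajectory $\dot\rho=-i[H(u),\rho]$ is diagonal and has zero diagonal, so it vanishes. Hence $a\mapsto e_a^*\rho e_a$ is constant on each component. The conserved quantities $\Tr(P_C\rho)$ then determine the limit. Uniformity follows from linearity.
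\end{proof}

A real vector space is not a finite union of proper subspaces. We may therefore choose $u^\star\in\R^p$ and $u^\circ\in\mathcal U_0$, of norm at most $\bar u$, with $\Gamma(\R u^\star)=\Gamma(\R^p)$ and $\Gamma(\R u^\circ)=\Gamma(\mathcal U_0)$. Divide time into slots of length $4T$. The key is a sequence of independent fair bits, one for each slot. A slot is used in one of two ways.
\begin{itemize}
\item A \emph{kick} applies $u^\star$ during the whole slot.
\item A \emph{test} applies $u^\circ,\ 0,\ \epsilon u^\circ,\ 0$ in four phases of length $T$, where $\epsilon\in\{0,1\}$ is the bit of the slot.
\end{itemize}
In a test, divide the increment of $Z_k$ over the second phase by $2\sqrt{\eta_k}\,T$, and let $r_k$ be the nearest eigenvalue of $L_k$, with a fixed rule for ties. Define $r_k'$ in the same way from the fourth phase. Detector $k$ receives the two scores
\[
x_k=\mathbf 1\{r_k\ne0\},\qquad y_k=(2\epsilon-1)\,\mathbf 1\{r_k\neq r_k'\}.
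\]
The first records a claim that the state is wrong. The second records whether the detector responds to the secret bit.

\begin{lemma}\label{lem:test}
Let $\alpha=1/(8N)$. For $T$ large enough, the following hold for a slot which starts from $\rho$ and for any honest detector $k$.
\begin{enumerate}
\item[(i)] After a kick, the mean population of $\tg$ is at least $1/(2N)$.
\item[(ii)] In a test with $\rho=\tg$, we have $\E(x_k)\le\alpha$.
\item[(iii)] In a test with $\Tr(P_C\rho)=1$ for a class $C$, we have $\E(x_k)\ge3\alpha$ if $k\in D(C)$, and $\E(y_k)\ge3\alpha$ if $k\in R(C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from Lemma~\ref{lem:mix} and \textbf{(A2)}. When $u=0$, Equation~\eqref{LIN} gives
\[
\Tr(\sigma_t)=\sum_a(e_a^*\sigma_0e_a)\exp\sum_k\big(2\sqrt{\eta_k}\,l_k(a)Y_k(t)-2\eta_kl_k(a)^2t\big).
\]
So $Y$ is a Wiener process with drift $(2\sqrt{\eta_k}\,l_k(a))_k$, where $a$ is drawn according to the initial populations. A reading over a time $T$ then equals $l_k(a)$ with probability tending to one. This proves (ii), since $\tg$ does not move during a test.

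In case (iii), the state stays supported in $C$. Let $a,a'$ be independent and uniform on $C$. By Lemma~\ref{lem:mix}, as $T\to\infty$ the law of $(r_k,r_k')$ tends to that of $(l_k(a),l_k(a))$ if $\epsilon=0$, and to that of $(l_k(a),l_k(a'))$ if $\epsilon=1$. In the latter case the lemma is applied a second time, conditionally on the first two phases. The convergence is uniform in $\rho$. The limit of $\E(x_k)$ is at least $1/N$ for $k\in D(C)$, and that of $\E(y_k)$ is at least $1/(2N)$ for $k\in R(C)$. Both exceed $3\alpha$.
\end{proof}

\subsection{Feedback controller design}
Fix $T$ as in Lemma~\ref{lem:test}, and $b>0$ such that $2me^{-\alpha b}\sum_{j\ge1}e^{-\alpha^2j/2}\le1/2$. The controller works in rounds. A round consists of one kick, followed by tests until an alarm is raised. The next round then begins.

After $j$ tests of the current round, detector $k$ \emph{objects} if its $j$ scores $x_k$ add up to at least $2\alpha j+b$. It \emph{echoes} if its $j$ scores $y_k$ add up to at least $2\alpha j+b$. The alarm is raised as soon as the set of objecting detectors is not in $\fA$, or some detector echoes. In the \emph{deterministic version}, all bits equal $1$ and echoes are ignored.

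\begin{theorem}\label{thm:pos}
Let $\eta_k\in(0,1]$ for all $k$. Under \textbf{(Cr)}, the above controller is exponentially resilient to $\fA$. Under \textbf{(Cd)}, so is its deterministic version.
\end{theorem}
\begin{proof}
Fix $\rho_0$ and an attack on $A\in\fA$. Let $\mathcal G_t$ be generated by $(Y,Z)$ up to time $t$ and by the bits of the slots begun strictly before $t$. Let $s$ be the time at which the tests of a round begin, and let $J\le\infty$ be the number of tests in this round.

We first condition on $\mathcal G_s$. To study the round, we may let the tests continue after the alarm. The flow then preserves the blocks $P_C\,\cdot\,P_{C'}$ and fixes $\tg$, so the conditional density of $\PP$ with respect to $\QQ$ is
\[
\Tr\,\Phi_{s,t}(\rho_s)=p_0+\sum_{\text{classes }C}\Tr\,\Phi_{s,t}(P_C\rho_sP_C),\qquad p_0=\Tr(\rho_s\tg).
\]
The conditional law is therefore a mixture $p_0\PP^0+\sum_Cp_C\PP^C$. Here $p_C=\Tr(P_C\rho_s)$, $\PP^0=\QQ(\cdot|\mathcal G_s)$, and $\PP^C$ is the law obtained by starting from $P_C\rho_sP_C/p_C$. Moreover, writing $I_t=1-\Tr(\rho_t\tg)$, for $t\ge s$ we have
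\begin{equation}\label{post}
\E(I_t\mathbf 1_\Xi|\mathcal G_s)=\sum_Cp_C\PP^C(\Xi),\qquad\Xi\in\mathcal G_t.
\end{equation}
The scores of an honest detector and the density over a slot depend only on the starting state, the bit and the increments of $Y$. Hence Lemma~\ref{lem:test} applies to each slot conditionally on the past, whatever the attack.

Under $\PP^0$, an alarm requires an echo or an objection by an honest detector, since all subsets of $A$ belong to $\fA$. The scores $x_k$ of honest detectors have conditional mean at most $\alpha$. In the randomized version, the scores $y_k$ of \emph{all} detectors have conditional mean zero, because the bits are independent of $(Y,Z)$ under $\QQ$. The Azuma-Hoeffding inequality gives
\[
\PP^0(J=j)\le2m\,e^{-(\alpha j+b)^2/(2j)}\le2m\,e^{-\alpha b}e^{-\alpha^2j/2},\qquad\text{so that}\quad\PP^0(J=\infty)\ge1/2.
\]

Now consider $\PP^C$. By hypothesis, either $D(C)\setminus A\notin\fA$, or we are in the randomized version and $R(C)$ contains an honest detector. In the first case there is an alarm when all the detectors in $D(C)\setminus A$ object. In the second there is one when that honest detector echoes. The scores involved have conditional mean at least $3\alpha$. The same inequality gives
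\[
\PP^C(J>j)\le m\,e^{-\alpha^2j/8}\qquad\text{for }j\ge2b/\alpha.
\]

Let $0=t_1\le t_2\le\dots$ be the starting times of the rounds, possibly infinite. By the last two estimates, \eqref{post} and Lemma~\ref{lem:test}(i), on $\{t_\ell<\infty\}$ we have
\begin{gather*}
\PP(t_{\ell+1}=\infty|\mathcal G_{t_\ell})\ge\frac1{4N},\qquad
\PP(r<t_{\ell+1}-t_\ell<\infty|\mathcal G_{t_\ell})\le ce^{-c'r},\\
\E(I_t\mathbf 1\{t<t_{\ell+1}\}|\mathcal G_{t_\ell})\le ce^{-c'(t-t_\ell)}\quad\text{on }\{t_\ell\le t\}.
\end{gather*}
For a small constant $\varepsilon\in(0,c')$, the first line implies
\[
\E\big(e^{\varepsilon(t_{\ell+1}-t_\ell)}\mathbf 1\{t_{\ell+1}<\infty\}\big|\mathcal G_{t_\ell}\big)\le1-\frac1{8N}.
\]
Thus $\sum_\ell\E(e^{\varepsilon t_\ell}\mathbf 1\{t_\ell<\infty\})\le8N$. Summing the second line over $\ell$ yields $\E(I_t)\le ce^{-\varepsilon t}$.

Finally, the drift and diffusion coefficients of $I_t$ are $O(\|\rho_t-\tg\|_{HS})=O(\sqrt{I_t})$. Doob's inequality gives $\E(\sup_{r\ge t}I_r)\le ce^{-\varepsilon t/2}$, and we conclude by $d_B(\rho_t,\tg)^2\le2I_t$.
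\end{proof}

\section{Obstructions to almost sure stabilization}\label{sec:neg}
The lemmas of this section concern \eqref{SME}--\eqref{LIN} with efficiencies $\eta_k\in[0,1)$, in any filtration for which $Y$ is a $\QQ$-Wiener process. The input is any progressively measurable process with $|u_t|\le\bar u$. Write $u=u^0+w$ with $u^0\in\mathcal U_0$ and $w\in\mathcal U_0^\perp$, and define the \emph{filtered input} $v$ by
\begin{equation}\label{filt}
\dot v_t=w_t-v_t,\qquad v_0=0.
\end{equation}
Both $v$ and $\dot v$ are bounded. We measure the action of the controller by $\int|v_t|^2dt$, which discounts rapid oscillations.

\subsection{Finite energy along convergent trajectories}
\begin{lemma}\label{lem:fin}
Almost surely on the event $\{\rho_t\to\tg\}$,
\[
\int_0^\infty\Big(|v_t|^2+\sum_k\eta_k\Tr(L_k\rho_t)^2\Big)dt<\infty.
\]
\end{lemma}
\begin{proof}
On a small ball of Hermitian matrices around $\tg$, the largest eigenvalue $\lambda$ and its eigenprojector $\Pi=\psi\psi^*$ are smooth functions of $\rho$ with bounded derivatives. Put $\theta=\|\Pi-\tg\|_{HS}$. For an integer $s$, let $\zeta$ be the first time $t\geq s$ at which $\rho_t$ is outside the open ball. On $\{\rho_t\to\tg\}$ we have $\zeta=\infty$ for some $s$. It is thus enough to show that the integral over $[s,\zeta)$ has finite mean.

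Let $(\lambda_j,\psi_j)$ be the other eigenpairs of $\rho$. The Hamiltonian does not affect $\lambda$, and
\[
\psi^*F_k(\rho)\psi=-\sum_j(\lambda-\lambda_j)|\psi_j^*L_k\psi|^2,\qquad\psi_j^*G_k(\rho)\psi=(\lambda+\lambda_j)\,\psi_j^*L_k\psi.
\]
Second-order perturbation theory and It\^o's formula give
\[
d\lambda=\sum_{k,j}|\psi_j^*L_k\psi|^2\Big(\eta_k\frac{(\lambda+\lambda_j)^2}{\lambda-\lambda_j}-(\lambda-\lambda_j)\Big)dt
+2\lambda\sum_k\sqrt{\eta_k}\big(\psi^*L_k\psi-\Tr(L_k\rho)\big)dW_k.
\]
The large bracket tends to $\eta_k-1<0$ as $\rho\to\tg$. Also, by \textbf{(A1)},
\[
\sum_{k,j}|\psi_j^*L_k\psi|^2=\sum_{a<a'}|e_a^*\psi|^2|e_{a'}^*\psi|^2|l(a)-l(a')|^2\ge c\theta^2.
\]
If the ball is small enough, the drift of $\lambda$ is therefore at most $-c\theta^2$. As $0\le\lambda\le1$, the absolute value of this drift has expected integral at most $1$ over $[s,\zeta)$. It\^o's formula for $\lambda^2$ then bounds the expected quadratic variation of $\lambda$ by $3$. Since $\psi^*L_k\psi=O(\theta^2)$, we obtain
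\begin{equation}\label{theta}
\E\int_s^\zeta\Big(\theta_t^2+\sum_k\eta_k\Tr(L_k\rho_t)^2\Big)dt<\infty.
\end{equation}

Next we apply It\^o's formula to $\Pi$. The Hamiltonian contributes $-i[H_0+H(u),\Pi]dt$. The other coefficients are smooth in $\rho$ and vanish when $[\rho,\tg]=0$. Indeed, $F_k(\rho)$ and $G_k(\rho)$ then commute with $\tg$, and $\Pi$ is constant on the matrices of the ball which commute with $\tg$. These coefficients are thus $O(\|[\rho,\tg]\|)$, which is $O(\theta)$ because $[\rho,\tg]=[\rho,\tg-\Pi]$. So the vector $x=(\id-\tg)\Pi e_0$ satisfies $x=O(\theta)$ and
\[
dx=\big(-i(\id-\tg)H(w)e_0+O(\theta)\big)dt+O(\theta)dW.
\]
The real-linear map $w\mapsto-i(\id-\tg)H(w)e_0$ is injective on $\mathcal U_0^\perp$. Applying a left inverse to $x$, we get a process $y=O(\theta)$ with $dy=(w+O(\theta))dt+O(\theta)dW$. By \eqref{filt}, $z=v-y$ satisfies $dz=(-z+O(\theta))dt+O(\theta)dW$. The drift of $|z|^2$ is at most $-|z|^2+c\theta^2$. By \eqref{theta}, $\E\int_s^\zeta|z_t|^2dt<\infty$, and the same holds for $v=y+z$.
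\end{proof}

\subsection{The cost of leaving a class}
Fix a class $C$ and write $P=P_C$, $P^\perp=\id-P$. We must control the coherence between $C$ and its complement while the input acts freely inside both. For $\sigma\ge0$ we use
\[
\Psi(\sigma)=\min\big\{\Tr(P^\perp\sigma_1)+\Tr(P\sigma_2)\,\big|\,\sigma_1+\sigma_2=\sigma,\ \sigma_1,\sigma_2\ge0\big\},
\]
a two-block version of the geometric measure of coherence~\cite{SSD15}. It is positively homogeneous and subadditive.

\begin{lemma}\label{lem:psi}
(i) We have $\|P^\perp\sigma P\|_{HS}^2\le\Psi(\sigma)\Tr(\sigma)$.

(ii) For square-integrable random matrices $X$ and $X'$,
\[
\big|\Psi(\E_\omega XX^*)^{1/2}-\Psi(\E_\omega X'X'^*)^{1/2}\big|^2\le\E_\omega\|X-X'\|_{HS}^2.
\]
In particular $\Psi$ is continuous.
\end{lemma}
\begin{proof}
For (i), add the bounds $\|P^\perp\sigma_jP\|_{HS}\le(\Tr(P^\perp\sigma_j)\Tr(P\sigma_j))^{1/2}$ for an optimal pair, and use the Cauchy-Schwarz inequality.

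For (ii), define $\Theta g=\E_\omega(Xg)$ on square-integrable random vectors $g$. Then $\Theta\Theta^*=\E_\omega XX^*$ and $\|\Theta\|_{HS}^2=\E_\omega\|X\|_{HS}^2$. The matrices $0\le\sigma_1\le\Theta\Theta^*$ are exactly those of the form $\Theta Q\Theta^*$ with $0\le Q\le\id$. Hence
\[
\Psi(\Theta\Theta^*)^{1/2}=\min_Q\big(\|P^\perp\Theta Q^{1/2}\|_{HS}^2+\|P\Theta(\id-Q)^{1/2}\|_{HS}^2\big)^{1/2}.
\]
This is a minimum of seminorms bounded by $\|\Theta\|_{HS}$, so it is $1$-Lipschitz in $\Theta$.
\end{proof}

The next lemma says that no bounded feedback with values in $\mathcal U_0$ can preserve this coherence. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:con}
Let $\Phi^0$ be the flow of \eqref{LIN} with input $u^0$. For $s\le t$ and any integrable $\mathcal F_s$-measurable $\sigma\ge0$, we have $\E_\QQ\Psi(\Phi^0_{s,t}(\sigma))\le\E_\QQ\Psi(\sigma)$. Moreover, there are $T_0>0$ and $\gamma\in(0,1)$, depending only on the model and on $\bar u$, such that
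\[
\E_\QQ\Psi\big(\Phi^0_{s,s+T_0}(\sigma)\big)\le(1-\gamma)\,\E_\QQ\Psi(\sigma).
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
There is a constant $c_0$, depending only on the model and on $\bar u$, with the following property. Suppose that $\Tr(P\rho_0)=1$ and that $|v_t|^2+\int_0^t|v_r|^2dr\le\delta$ for all $t$. Then $\vartheta=\inf\{t\,|\,\Tr(P\rho_t)\le1/2\}$ satisfies
\[
\PP(\vartheta<\infty)\le c_0\delta,\qquad
\E\int_0^\vartheta\sum_{k\notin R(C)}\eta_k\big(\Tr(L_k\rho_t)-l_k(C)\big)^2dt\le c_0\delta.
\]
\end{lemma}
\begin{proof}
We first remove $w$ by a change of frame. Let $V_t=\exp(iH(v_t))$, $\tilde\sigma_t=V_t\sigma_tV_t^*$ and $\tilde\rho_t=V_t\rho_tV_t^*$. The processes $\tilde\rho_t$, $\tilde\sigma_t$ and $V_tM_{s,t}V_s^*$ solve \eqref{SME}, \eqref{LIN} and \eqref{KR} with the measurement operators and the Hamiltonian replaced by
\begin{equation}\label{frame}
\begin{split}
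\tilde L_k&=VL_kV^*=L_k+O(|v|),\\
\tilde H&=V(H_0+H(u))V^*+i\dot VV^*=H_0+H(u^0)+O(|v|).
\end{split}
\end{equation}
Here we used $i\dot VV^*=-H(\dot v)+O(|v|)$ and \eqref{filt}.

Fix $s$. Let $X_t=V_tM_{s,t}V_s^*\tilde\sigma_s^{1/2}$ and $X_t'=M^0_{s,t}\tilde\sigma_s^{1/2}$, where $M^0$ solves \eqref{KR} with input $u^0$. Then $\E_\omega X_tX_t^*=\tilde\sigma_t$ and $\E_\omega X_t'X_t'^*=\Phi^0_{s,t}(\tilde\sigma_s)$. By \eqref{frame}, the difference $X-X'$ solves the equation of $X'$ with additional drift and diffusion terms $O(|v|)X$. For $s\le t\le s+T_0$, Gr\"onwall's inequality gives
\[
\E_\QQ\E_\omega\|X_t-X_t'\|_{HS}^2\le c\,\E_\QQ\int_s^t|v_r|^2\Tr(\sigma_r)dr=c\,\E\int_s^t|v_r|^2dr.
\]
Put $\phi(t)=\E\Psi(\tilde\rho_t)=\E_\QQ\Psi(\tilde\sigma_t)$, so that $\phi(0)=0$. Lemmas~\ref{lem:psi}(ii) and~\ref{lem:con} imply $\phi\le c\delta$ on $[0,T_0]$. Together with Young's inequality, they also imply
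\[
\phi(s+T_0)\le(1-\gamma/2)\phi(s)+c\,\E\int_s^{s+T_0}|v_r|^2dr.
\]
Integrating in $s$, we find $\int_0^\infty\phi(t)dt\le c\delta$.

Now let $q_t=\Tr(P^\perp\tilde\rho_t)$. We have $q_0=0$ and $dq=g_0\,dt+\sum_kg_k\,dW_k$, with
\[
g_0=\Tr\Big(\tilde\rho\,\Big(i[\tilde H,P^\perp]-\frac12\sum_k[\tilde L_k,[\tilde L_k,P^\perp]]\Big)\Big).
\]
The commutators $[\tilde H,P^\perp]$ and $[\tilde L_k,P^\perp]$ are $O(|v|)$ and have zero diagonal blocks. Taking a further commutator with $L_k$ preserves both properties. By Lemma~\ref{lem:psi}(i), $|g_0|\le c(|v|\Psi(\tilde\rho)^{1/2}+|v|^2)$, so $\E\int_0^\infty|g_0|dt\le c\delta$. Consequently $\E(q_\tau)\le c\delta$ for every bounded stopping time $\tau$. Since $\Tr(P^\perp\rho)\le2q+c|v|^2$, the choice $\tau=\vartheta\wedge t$ proves the first claim.

It\^o's formula for $q^2$, with $0\le q\le1$, gives $\E\int_0^\infty\sum_{k\geq1}g_k^2\,dt\le c\delta$. For $k\notin R(C)$ we have $L_kP=l_k(C)P$, hence
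\[
g_k=2\sqrt{\eta_k}\,\Tr(P\rho)\big(\Tr(L_k\rho)-l_k(C)\big)+O(|v|).
\]
As $\Tr(P\rho_t)\ge1/2$ before $\vartheta$, the second claim follows.
\end{proof}

\subsection{Construction of the attack}
Suppose that the detectors in $A$ indicate the target while those in $D(C)\setminus A$ indicate the class $C$. If the first group may be lying, the controller has to act. The second group can exploit this indefinitely.

\begin{theorem}\label{thm:neg}
Let $\eta_k\in(0,1)$ for all $k$. Let $C$ be a class, $A\subseteq[m]$ and $B=D(C)\setminus A$. Consider a controller for which $\rho_t\to\tg$ in probability, from some positive definite $\rho_0$, when the detectors in $A$ are stuck at $0$. Suppose that
\begin{enumerate}
\item[(i)] the controller is deterministic, or
\item[(ii)] $R(C)\subseteq A$.
\end{enumerate}
Then there is an attack on $B$ under which $\PP(\rho_t\to\tg)=0$ for every initial state. In case (ii), it suffices that the detectors in $B$ be stuck at an element of $C$.
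\end{theorem}
\begin{proof}
Fix $a\in C$. We work on the space of pairs $(\kappa,Z)$, with its filtration $\mathcal Z_t$. Let $\WW$ be the product of $\mu$ and the Wiener measure. Let $\Phi'$ be the flow of \eqref{LIN} driven by $Z$, with input $U(t,\kappa,Z)$ and with $\eta_k$ replaced by $0$ for $k\in A$. For $s\le t$ put
\[
\rho^s_t=\Phi'_{s,t}(e_ae_a^*)/\Tr\,\Phi'_{s,t}(e_ae_a^*),\qquad\vartheta_s=\inf\{t\ge s\,|\,\Tr(P\rho^s_t)\le1/2\}.
\]
Let $\PP^s$ have density $\Tr\,\Phi'_{s,t}(e_ae_a^*)$ with respect to $\WW$ on $\mathcal Z_t$. Under $\PP^s$ and after time $s$, the drift of $Z_k$ is $0$ for $k\in A$ and $2\sqrt{\eta_k}\,\Tr(L_k\rho^s_t)$ for $k\notin A$.

\emph{Step 1: $\vartheta_s$ is finite $\PP^s$-almost surely.} When the detectors in $A$ are stuck at $0$, the reference law of $(\kappa,Z)$ is $\WW$, and $(Y_k)_{k\in A}$ is independent of $(\kappa,Z)$. Averaging \eqref{LIN} over these outputs gives $\Phi'_{0,t}(\rho_0)$. The hypothesis therefore implies $\E_\WW\Tr(P\Phi'_{0,t}(\rho_0))\to0$. Let $\lambda_s>0$ be the smallest eigenvalue of $\Phi'_{0,s}(\rho_0)$. By positivity of the flow, for all $t\ge s$,
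\[
\tfrac12\E_{\PP^s}\big(\lambda_s\mathbf 1\{\vartheta_s=\infty\}\big)\le\E_\WW\Tr\big(P\Phi'_{s,t}(\lambda_se_ae_a^*)\big)\le\E_\WW\Tr\big(P\Phi'_{0,t}(\rho_0)\big).
\]
The claim follows by letting $t\to\infty$.

\emph{Step 2: forcing the controller to act once.} Let $v^s_t=v_t-e^{-(t-s)}v_s$, which is the solution of \eqref{filt} restarted from zero at time $s$. Take $c_0$ from Lemma~\ref{lem:cost} for the modified efficiencies, and set
\[
\delta=\frac1{9c_0},\qquad\tau_s=\inf\Big\{t\ge s\,\Big|\,|v^s_t|^2+\int_s^t|v^s_r|^2dr\ge\delta\Big\}.
\]
Let $\QQ^s$ agree with $\WW$ on $\mathcal Z_s$ and give to $Z$, after time $s$, the bounded drift
\[
\beta^s_k(t)=\begin{cases}
2\sqrt{\eta_k}\,\Tr(L_k\rho^s_t),&k\in B\cap R(C),\\
2\sqrt{\eta_k}\,l_k(C),&k\in B\setminus R(C),\\
0,&k\notin B.
\end{cases}
\]
The drifts under $\PP^s$ and $\QQ^s$ differ only for $k\notin A\cup R(C)$, and there the difference is $2\sqrt{\eta_k}(\Tr(L_k\rho^s_t)-l_k(C))$.

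If the input is switched off at $\tau_s$, the quantity defining $\tau_s$ never exceeds $\delta$, and nothing changes before $\tau_s$. We apply Lemma~\ref{lem:cost} to this input, conditionally on $\mathcal Z_s$. With Step 1, its first estimate gives $\PP^s(\tau_s<\vartheta_s|\mathcal Z_s)\ge1-c_0\delta$. By its second estimate and Girsanov's formula, the conditional relative entropy of $\PP^s$ with respect to $\QQ^s$, up to time $\tau_s\wedge\vartheta_s\wedge t$, is at most $2c_0\delta$. Apply Pinsker's inequality to the event $\{\tau_s<\vartheta_s\wedge t\}$ and let $t\to\infty$. This yields
\begin{equation}\label{half}
\QQ^s(\tau_s<\infty|\mathcal Z_s)\ge1-c_0\delta-\sqrt{c_0\delta}>1/2.
\end{equation}

\emph{Step 3: forcing it to act forever.} We choose deterministic times $0=s_0<s_1<\dots$ and let $\QQ'$ be the Girsanov transform of $\WW$ under which $Z$ has drift $\beta^{s_j}$ on $[s_j,s_{j+1})$. Once $s_0,\dots,s_j$ are fixed, $\QQ'$ is determined on $\mathcal Z_{s_j}$, where it is equivalent to $\WW$. By \eqref{half} we can take $s_{j+1}\ge s_j+1$ so large that
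\[
\QQ'(\tau_{s_j}\le s_{j+1}|\mathcal Z_{s_j})=\QQ^{s_j}(\tau_{s_j}\le s_{j+1}|\mathcal Z_{s_j})\ge1/3
\]
outside an event of $\QQ'$-probability at most $2^{-j}$. By the Borel-Cantelli lemma and its conditional version, $\QQ'$-almost surely $\tau_{s_j}<\infty$ for infinitely many $j$.

On the other hand, if $\int_0^\infty|v_t|^2dt<\infty$, then $v_t\to0$ because $v$ is Lipschitz. In that case $\tau_s=\infty$ for all large $s$. We conclude that
\begin{equation}\label{inf}
\int_0^\infty|v_t|^2dt=\infty\qquad\QQ'\text{-almost surely}.
\end{equation}

\emph{Step 4: the attack.} In both cases (i) and (ii), the drift of $Z$ does not involve $\kappa$, so $Z$ is independent of $\kappa$ under $\QQ'$. This drift vanishes outside $B$. Set $Y_k=Z_k$ for $k\notin B$, and let $(Y_k)_{k\in B}$ be an independent Wiener process. This defines an attack on $B$, whose reference law $\QQ$ has marginal $\QQ'$. In case (ii), $B\cap R(C)=\emptyset$, and the detectors in $B$ are simply stuck at $a$.

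Let $\PP$ be the physical law for this attack and any initial state. Let $\zeta_r$ be the first time at which $\int_0^t\sum_k\eta_k\Tr(L_k\rho_s)^2ds$ reaches $r$. By Novikov's criterion, the density $\Tr(\sigma_{t\wedge\zeta_r})$ is uniformly integrable. So $\PP$ is absolutely continuous with respect to $\QQ$ on $\{\zeta_r=\infty\}$. By \eqref{inf},
\[
\PP\Big(\zeta_r=\infty,\ \int_0^\infty|v_t|^2dt<\infty\Big)=0\qquad\text{for every integer }r\geq1.
\]
By Lemma~\ref{lem:fin}, these events cover $\{\rho_t\to\tg\}$ up to a null set.
\end{proof}

\section{Main results on resilient stabilization}\label{sec:main}
\begin{theorem}\label{thm:main}
Assume \textbf{(A0)}--\textbf{(A2)} and $\eta_1,\dots,\eta_m\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition \textbf{(Cr)} holds.
\item[(ii)] For every $\bar u>0$, some controller with $|u_t|\le\bar u$ is exponentially resilient to $\fA$.
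\item[(iii)] There are a controller and a positive definite $\rho_0$ such that $\rho_t\to\tg$ almost surely under every attack on a member of $\fA$.
\end{enumerate}
The same equivalence holds for deterministic controllers, with \textbf{(Cd)} in place of \textbf{(Cr)}.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:pos} shows that (i) implies (ii), and (ii) implies (iii). Suppose that (iii) holds and that (i) fails for some $C$ and $A$. Then both $A$ and $B=D(C)\setminus A$ belong to $\fA$. Theorem~\ref{thm:neg} gives an attack on $B$ which contradicts (iii).
\end{proof}

We say that a controller \emph{tolerates} $f$ corrupted detectors if $\rho_t\to\tg$ almost surely for every initial state and every attack on at most $f$ detectors.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, the largest numbers of corrupted detectors tolerated by a deterministic controller and by a randomized controller are
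\[
f_{\rm det}=\min_C\Big\lfloor\frac{|D(C)|-1}2\Big\rfloor,\qquad
f_{\rm rand}=\min_C\max\Big\{\Big\lfloor\frac{|D(C)|-1}2\Big\rfloor,\ |R(C)|-1\Big\}.
\]
\end{corollary}
\begin{proof}
Take $\fA=\{A\,|\,|A|\le f\}$. A class violates \textbf{(Cd)} exactly when $|D(C)|\le2f$. It violates \textbf{(Cr)} exactly when, in addition, $|R(C)|\le f$.
\end{proof}

\section{Application to $z$-type and $x$-type measurements}\label{sec:ex}
Let $n\ge3$, $e_0=(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ and $\eta_k\in(0,1)$. Let $\mathsf G$ be a connected multigraph on the qubits, without loops. We take one $z$-type channel $\sZ_j\sZ_{j'}$ for each edge $\{j,j'\}$, and $m_x\ge1$ channels of $x$-type $\sX_1\cdots\sX_n$. The channels have arbitrary positive strengths and are shifted so that $l(0)=0$. A GHZ state is determined by its sign and by the cut that separates the zeros of $x$ from its ones. Since $\mathsf G$ is connected, \textbf{(A1)} holds.

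\begin{proposition}\label{prop:one}
With one control Hamiltonian satisfying \textbf{(A2)},
\[
f_{\rm det}=f_{\rm rand}=\big\lfloor(\min\{e(\mathsf G),m_x\}-1)/2\big\rfloor,
\]
where $e(\mathsf G)$ is the edge connectivity of $\mathsf G$.
\end{proposition}
\begin{proof}
By \textbf{(A2)}, $[H_1,\tg]\ne0$. So $\mathcal U_0=\{0\}$, the classes are singletons and $R(C)=\emptyset$. The set $D(\{a\})$ consists of the edges crossing the cut of $e_a$, together with the $x$-type channels if the sign is negative. Its minimal size is $\min\{e(\mathsf G),m_x\}$.
\end{proof}

A second control Hamiltonian changes the answer. Consider
\begin{equation}\label{terms}
\sX_j\sX_{j+1}+\sY_j\sY_{j+1}\ \ (1\le j<n),\qquad\sZ_1-\sZ_2,\qquad\sX_1\cdots\sX_{\lfloor n/2\rfloor}-\sX_{\lfloor n/2\rfloor+1}\cdots\sX_n.
\end{equation}
Hamiltonians acting on the two halves of the register, like the last one, were used for the dissipative preparation of GHZ states in~\cite{TV14}.

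\begin{proposition}\label{prop:two}
Let $H_1=\sZ_1+\sum_j\sX_j$, and let $H_2$ be a real linear combination of the matrices \eqref{terms}. For coefficients outside a finite union of hyperplanes,
\[
f_{\rm det}=\lfloor(m-1)/2\rfloor,\qquad f_{\rm rand}=m-1.
\]
\end{proposition}
\begin{proof}
The matrix $\sZ_1$ changes the sign and $\sX_j$ moves qubit $j$ across the cut. For $n\ge3$ these moves lead to distinct states, so \textbf{(A2)} holds. All the matrices \eqref{terms} annihilate $e_0$, hence $\mathcal U_0=\{u_1=0\}$. Outside finitely many hyperplanes, no matrix entries cancel in $H_2$.

The last matrix in \eqref{terms} joins $|0\cdots0\rangle-|1\cdots1\rangle$ to a state whose cut has two nonempty sides. So every class contains a state with such a cut. The first matrices exchange neighboring qubits, so the class contains all cuts with the same side sizes. As $n\ge3$, any two qubits are separated by one of these cuts and not by another. Thus all $z$-type channels belong to $R(C)$. Finally, $\sZ_1-\sZ_2$ changes the sign when the cut separates qubits $1$ and $2$. Hence $R(C)=D(C)=[m]$ for every class, and Corollary~\ref{cor} applies.
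\end{proof}

When $\mathsf G$ is a path and $m_x=1$, we have $m=n$. The two propositions then give the values $0$, $\lfloor(n-1)/2\rfloor$ and $n-1$ announced in the abstract.

\begin{example}
Take the three channels of \cite[Section 6]{LAM20}, which are proportional to $\sZ_1\sZ_3$, $\sZ_1\sZ_2$ and $\sX_1\sX_2\sX_3$. With one control Hamiltonian, no controller tolerates one corrupted detector. Now use $H_1$ from Proposition~\ref{prop:two} and the two-body Hamiltonian
\[
H_2=\sX_1\sX_2+\sY_1\sY_2+2\sX_2\sX_3+\sY_2\sY_3+\sZ_1-\sZ_2-\sX_1,\qquad H_2e_0=0.
\]
Write $j^\pm$ for the GHZ states whose cut isolates qubit $j$. The graph of $H_2$ contains the paths $1^+2^+3^+$ and $1^-2^-3^-$, the edge $1^+1^-$, and an edge from $1^-$ to $|000\rangle-|111\rangle$. The seven wrong states thus form one class. The randomized controller of Section~\ref{sec:pos} converges exponentially when any two of the three detectors are corrupted.
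\end{example}

\section{Conclusion and perspectives}
For imperfect detectors and bounded inputs, we have characterized the patterns of corruption under which a GHZ state can be reached almost surely, and shown that it can then be reached at an exponential rate. Private randomization helps only through Hamiltonians that leave the target at rest. With a suitable Hamiltonian of this kind, one honest detector suffices.

Some questions remain open. The proof of necessity uses $\eta_k<1$, and we do not know the exact criteria for perfect detectors. We have not optimized the rate in Theorem~\ref{thm:pos}, and our estimate of it deteriorates at least exponentially with $n$. It would also be of interest to let the corrupted set change with time.

\begin{thebibliography}{LZGD26}
\bibitem[ALB20]{ALB20} A.~Ashikhmin, C.-Y. Lai, and T.~A. Brun. Quantum data-syndrome codes. \emph{IEEE J. Sel. Areas Commun.}, 38(3), 2020.
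\bibitem[BG09]{BG09} A.~Barchielli and M.~Gregoratti. \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.
\bibitem[CSR20]{CSR20} G.~Cardona, A.~Sarlette, and P.~Rouchon. Exponential stabilization of quantum systems under continuous non-demolition measurements. \emph{Automatica}, 112, 2020.
\bibitem[FTD14]{FTD14} H.~Fawzi, P.~Tabuada, and S.~Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Trans. Automat. Control}, 59(6), 2014.
\bibitem[GDP16]{GDP16} Q.~Gao, D.~Dong, and I.~R. Petersen. Fault tolerant quantum filtering and fault detection for quantum systems. \emph{Automatica}, 71, 2016.
\bibitem[HM00]{HM00} M.~Hirt and U.~Maurer. Player simulation and general adversary structures in perfect multiparty computation. \emph{J. Cryptology}, 13(1), 2000.
\bibitem[LAM20]{LAM20} W.~Liang, N.~H. Amini, and P.~Mason. Feedback exponential stabilization of GHZ states of multi-qubit systems. arXiv:2011.00097, 2020.
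\bibitem[LZGD26]{LZGD26} W.~Liang, J.~Zhang, G.~Guo, and D.~Dong. Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial. arXiv:2609.06111, 2026.
\bibitem[MS09]{MS09} Y.~Mo and B.~Sinopoli. Secure control against replay attacks. In \emph{47th Allerton Conference on Communication, Control, and Computing}, 2009.
\bibitem[MvH07]{MvH07} M.~Mirrahimi and R.~van Handel. Stabilizing feedback controls for quantum systems. \emph{SIAM J. Control Optim.}, 46(2), 2007.
\bibitem[SK17]{SK17} B.~Satchidanandan and P.~R. Kumar. Dynamic watermarking: active defense of networked cyber-physical systems. \emph{Proc. IEEE}, 105(2), 2017.
\bibitem[SSD$^+$15]{SSD15} A.~Streltsov, U.~Singh, H.~S. Dhar, M.~N. Bera, and G.~Adesso. Measuring quantum coherence with entanglement. \emph{Phys. Rev. Lett.}, 115:020403, 2015.
\bibitem[TNA13]{TNA13} F.~Ticozzi, K.~Nishio, and C.~Altafini. Stabilization of stochastic quantum dynamics via open- and closed-loop control. \emph{IEEE Trans. Automat. Control}, 58(1), 2013.
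\bibitem[TV14]{TV14} F.~Ticozzi and L.~Viola. Steady-state entanglement by engineered quasi-local Markovian dissipation. \emph{Quantum Inf. Comput.}, 14, 2014.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:con}}\label{app}
We will construct a function of the undetected noise which removes one block of a vector exactly and keeps most of the other. An approximate cancellation would not be enough, because the block to be kept may be arbitrarily small. Exactness comes from the following substitute for the Cayley-Hamilton theorem. Given matrices $E_1,\dots,E_d$ and $S\subseteq[d]$, let $E_S$ be the product of the $E_j$, $j\in S$, with indices decreasing from left to right, and let $E_\emptyset=\id$.

\begin{lemma}\label{lem:word}
For each $d\ge1$ there is $C_d$ with the following property. If $E_1,\dots,E_d$ are $d\times d$ matrices of norm at most $\varepsilon\in(0,1]$ and $x\in\mathbb C^d$, then
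\[
E_{[d]}x=\sum_{S\subsetneq[d]}\alpha_SE_Sx\qquad\text{for some scalars with}\quad\sum_S|\alpha_S|\le C_d\,\varepsilon.
\]
\end{lemma}
\begin{proof}
Multiplying all the matrices by $\varepsilon$ multiplies $\alpha_S$ by $\varepsilon^{d-|S|}$. So we may take $\varepsilon=1$, and also $|x|=1$. We use induction on $d$, the case $d=1$ being clear.

Let $Q=\id-xx^*$ and $y=QE_1x$. For $j\ge2$, let $\hat E_j$ be the restriction of $QE_j$ to $x^\perp$. For $S\subseteq\{2,\dots,d\}$, expand every factor $Q=\id-xx^*$ in $\hat E_Sy$. The term containing no $xx^*$ is $E_{S\cup\{1\}}x$. Cutting any other term at its leftmost factor $xx^*$ shows that it equals $E_{S'}x$, with $1\notin S'$, times a scalar of modulus at most one. There are fewer than $2^d$ such terms.

By the induction hypothesis in $x^\perp$, the vector $\hat E_{\{2,\dots,d\}}y$ is a combination, with bounded coefficients, of the vectors $\hat E_Sy$ with $S\subsetneq\{2,\dots,d\}$. Inserting the above expansions on both sides proves the claim.
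\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:con}]
Let $h\in(0,1/N]$ be a small constant, to be fixed below, and let $T_0=Nh$. Let $\Xi$ be the event that $|Y(t)-Y(s)|\le h$ for all $t\in[s,s+T_0]$. Its conditional $\QQ$-probability given $\mathcal F_s$ is a positive constant. We claim that, on $\Xi$, every $\psi\in\mathbb C^N$ satisfies
\begin{equation}\label{claim}
\Psi\big(\Phi^0_{s,s+T_0}(\psi\psi^*)\big)\le\Tr\big(P^\perp\Phi^0_{s,s+T_0}(\psi\psi^*)\big)-c\,|P^\perp\psi|^2.
\end{equation}

Fix the paths of $Y$ and $u^0$, so that only $\omega$ is random. Split $[s,s+T_0]$ into $N$ intervals of length $h$. On the $j$-th interval, let $\Delta_j$ be the increment of $\omega$, and let $M_j$ be the propagator \eqref{KR} with input $u^0$. The pairs $(M_j,\Delta_j)$ are independent, and each $M_j$ commutes with $P$. For $z\in\R^m$ write $\hat L(z)=\sum_k\sqrt{1-\eta_k}\,z_kL_k$. In \eqref{PATH}, $\omega$ enters $\Lambda$ only through a unitary factor. Therefore
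\[
M_j=e^{i\hat L(\Delta_j)}+O(h)\qquad\text{uniformly in }\omega,
\]
with a constant independent of $h$. The variable $\pi_{j,z}=\exp(z\cdot\Delta_j/h-|z|^2/(2h))$ is positive and has mean one. A Gaussian integration gives
\[
\E_\omega(\pi_{j,z}M_j)=e^{i\hat L(z)}+O(h).
\]

By \textbf{(A1)} and $\eta_k<1$, the diagonal entries of $e^{i\hat L(z)}$ are distinct characters of $\R^m$, hence linearly independent functions of $z$. So the matrices $e^{i\hat L(z)}$ span all diagonal matrices. Fix a finite representation $P^\perp=\sum_r\gamma_re^{i\hat L(z_r)}$, independent of $h$, and put $g_j=\sum_r\gamma_r\pi_{j,z_r}$. Then
\[
\E_\omega(M_j)=\id+O(h),\qquad\E_\omega(g_jM_j)=P^\perp+O(h).
\]
For small $h$ we may define $\Theta_0=\id$ and
\[
\Theta_j=\E_\omega(M_j)\cdots\E_\omega(M_1),\qquad E_j=\Theta_j^{-1}\E_\omega(g_jM_j)\Theta_{j-1}=P^\perp+O(h).
\]
All these matrices commute with $P$. With $M=M_N\cdots M_1$ and $g_S=\prod_{j\in S}g_j$, independence gives $\E_\omega(g_SM)=\Theta_NE_S$.

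Apply Lemma~\ref{lem:word} to the matrices $E_jP=O(h)$ and the vector $P\psi$. It yields coefficients with $\sum_S|\alpha_S|=O(h)$ and $(E_{[N]}-\sum_S\alpha_SE_S)P\psi=0$. Set $g=g_{[N]}-\sum_S\alpha_Sg_S$. Then
\[
\chi:=\E_\omega(gM\psi)=\Theta_N\Big(E_{[N]}-\sum_S\alpha_SE_S\Big)P^\perp\psi
\]
satisfies $P\chi=0$ and $|\chi-P^\perp\psi|=O(h)|P^\perp\psi|$. We now fix $h$ so small that $|\chi|\ge|P^\perp\psi|/2$, both here and with $P$ and $P^\perp$ exchanged. For this $h$, $\E_\omega|g|^2$ is bounded by a constant $c_*$, independent of $\psi$, $Y$ and $u^0$. By the Cauchy-Schwarz inequality,
\[
\chi\chi^*\le c_*\,\E_\omega(M\psi\psi^*M^*)=c_*\,\Phi^0_{s,s+T_0}(\psi\psi^*).
\]
Taking $\sigma_2=\chi\chi^*/c_*$ in the definition of $\Psi$ proves \eqref{claim}.

Taking instead $\sigma_2=0$ shows that \eqref{claim} holds without its last term on every path and for every time interval. Since $P$ commutes with the $L_k$ and with $H_0+H(u^0)$, the process $\Tr(P^\perp\Phi^0_{s,t}(\psi\psi^*))$ is a $\QQ$-martingale. Hence
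\[
\E_\QQ\big(\Psi(\Phi^0_{s,t}(\psi\psi^*))\big|\mathcal F_s\big)\le|P^\perp\psi|^2,
\]
with an additional constant factor $1-\gamma<1$ when $t=s+T_0$. The functional $\Psi$ is unchanged when $P$ and $P^\perp$ are exchanged, so the same bounds hold with $|P\psi|^2$ on the right.

For a deterministic $\sigma$, choose an optimal pair $\sigma_1,\sigma_2$ and split each into rank-one matrices. Apply the first bound to the pieces of $\sigma_1$ and the second to those of $\sigma_2$. Subadditivity gives both inequalities of the lemma, conditionally on $\mathcal F_s$. They extend to $\mathcal F_s$-measurable $\sigma$ by uniform approximation with countably-valued matrices, continuity of $\Psi$, and Fatou's lemma.
\end{proof}

\end{document}
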